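# The Gaussian Neural Process Is Universal on Data Sets of Every Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian Neural Process (GNP; Bruinsma et al., 2021) rests on a representation theorem for translation-equivariant kernel maps. That theorem bounds the size and multiplicity of the data sets, and it does not cover the network used in practice. We remove both bounds, using two channels and a decoder defined on an entire function space. We then characterise the kernel maps that finite GNPs approximate uniformly over data sets of unbounded size. Finally, for every continuous stationary process with finite variance, we show that one finite GNP comes within $\varepsilon$ per unit volume of the best Gaussian log-likelihood, on domains of all sizes at once. For $d$-dimensional inputs, these networks need only $d$-dimensional convolutions.

## 1. Introduction

A neural process (Garnelo et al., 2018) is a learned map from data sets to predictions. The GNP (Bruinsma et al., 2021) predicts with a Gaussian process, so it must parametrise a *kernel map*, which sends a data set to a covariance function. In this paper, we strengthen its universality guarantee in three ways.

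Our first contribution concerns exact representation. Thm E.1 by Bruinsma et al. (2021), which builds on Gordon et al. (2020), factors a translation-equivariant kernel map through an encoding with $K+2$ channels. It requires a maximum data set size and at most $K$ observations per input, and its decoder is defined only on translates of encodings. Extending the decoder is left open. The later treatment by Bruinsma (2022, Ch 4) keeps both bounds and raises the prospect of a version for all sizes. We give a two-channel representation for all data sets, with a decoder that is defined on the whole space and returns a valid kernel for any data channel. We also remove the size bound and settle the extension problem for the original encoder.

Our second contribution concerns the implemented model, which outputs $\mathbf A\mathbf A^\top$ with $\mathbf A$ computed by a CNN on a grid. Bruinsma et al. (2021) assume the approximation property they need from the CNN, and they ask whether this product costs expressivity or equivariance. General universality theorems for CNNs (Yarotsky, 2018; Kumagai and Sannai, 2020) do not address the product. Young (2026) gives rates for convolutional neural processes that approximate Gaussian process posteriors on regular grids. We prove that the implemented model is universal on compact collections of data sets, and we characterise its uniform limits on off-grid data sets of unbounded size.

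Our third contribution concerns the training objective. We show that a single finite GNP nearly attains the optimal Gaussian likelihood on tasks of every size, with no Gaussianity, mixing, or ergodicity assumption on the ground truth. Markou et al. (2022) introduced the ConvGNP to avoid the $2d$-dimensional convolutions of the GNP. Our networks avoid them too, and we show that the ConvGNP with linear covariance cannot have the same guarantee.

## 2. A Representation of the Kernel Map on All Data Sets

App A fixes notation. Formal statements and proofs are in Apps B to D.

**Problem setup:** Let $\mathcal X=\mathbb R^d$, and let $\mathcal D$ be the collection of all finite multisets of observations $(x,y)\in\mathcal X\times\mathbb R$. A kernel map $k$ is *translation equivariant* (TE) if
$$k(D+\tau)(x+\tau,x'+\tau)=k(D)(x,x').$$
Let $\psi(\mathbf z)=e^{-|\mathbf z|^2}$ on $\mathcal X^2$ and $\mathbf 1=(1,\dots,1)\in\mathcal X$. We consider the encoders
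$$E_K(D)=\sum_{(x,y)\in D}(1,y,\dots,y^K)\,\psi(\cdot-(x,x)),\qquad E_\infty(D)=\sum_{(x,y)\in D}\psi(\cdot-(x,x+y\mathbf 1)).$$
Each is accompanied by a *source channel* $h(x,x')=h_0(x'-x)$, where $h_0\neq0$ is continuous and vanishes at infinity.

**Outputs as displacements:** The encoder $E_K$ is that of Bruinsma et al. (2021). No finite $K$ serves all data sets, because many outputs at one input cannot be recovered from a few sums (*cf.* Wagstaff et al., 2019). The encoder $E_\infty$ instead stores each output as a displacement from the diagonal. It is an unnormalised kernel mean embedding (Smola et al., 2007) that uses the extra dimensions which the kernel architecture already has.

**Representation:** Thm B.1 shows that a kernel map on all of $\mathcal D$ is continuous and TE if and only if
$$k(D)=\rho(E_\infty(D),h)\quad\text{for all }D\in\mathcal D,\tag{1}$$
where $\rho$ is continuous and TE on *all* pairs of bounded, uniformly continuous functions. Moreover, $\rho(e,h)$ is positive semi-definite (PSD) for every $e$. The same holds for $E_K$ on closed, translation-invariant collections of multiplicity at most $K$, with no bound on size. The one exception is $K=1$ with unbounded outputs. There the representation holds, but the decoder need not extend (Prop B.1).

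**Averaging over windows:** A continuous extension of the decoder can be made equivariant by averaging it over translations. Since $\mathbb R^d$ is not compact, we average over a finite window and let the window grow as the input approaches a true encoding. Averaging over large windows is the classical device of amenability, and its effect on a covariance is known in statistics as tapering (Furrer et al., 2006). All three of our theorems use it.

## 3. The Finite Gaussian Neural Process

**Architecture:** A *finite GNP* evaluates $E_K(D)$ on a grid and appends the identity matrix as a source channel, giving $\mathbf H$. It then computes
$$\mathbf A=\operatorname{CNN}(\mathbf H),\qquad \tilde k(D)=\text{interpolation of }\mathbf A\mathbf A^\top.\tag{2}$$
We require $\mathbf A$ to be banded. The model is then exactly equivariant under grid translations. Any finite grid that covers the targets with a sufficient fixed margin gives the same predictions.

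**Universality:** Finite GNPs approximate every continuous TE kernel map on compact collections of data sets and inputs, uniformly over all joint translations (Thm C.1). Now consider all data sets with bounded outputs and boundedly many observations per cube of a given side. Their sizes are unbounded. On this collection, $k$ can be approximated uniformly over $|x-x'|\le r$, for every $r$, if and only if distant observations have uniformly small influence on $k$. This condition is the analogue of the fading memory of Boyd and Chua (1985).

The proof takes a polynomial square root of a window-averaged kernel. Its abstract counterpart is Godement's theorem on square roots of positive-definite functions, in the form given for transformation groups by Anantharaman-Delaroche (2002).

**Dimension of the convolutions:** Our networks read finitely many diagonals of $\mathbf H$ and write finitely many diagonals of $\mathbf A$. If diagonals are treated as channels, they become $d$-dimensional CNNs. Computing $\mathbf A$ from the encoding therefore takes time linear in the volume of the domain.

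## 4. Attaining the Objective on Tasks of Every Size

**Tasks:** Let $f$ be a stationary process with continuous paths and finite variance, observed under Gaussian noise. Draw context and target inputs from independent stationary point processes, such as Poisson processes. The task of size $T$ keeps the observations in $[0,T)^d$. Let $\mathcal L_T$ be the expected negative *joint* log-likelihood of its targets, and let $\mathcal L_T^*$ be the minimum over all Gaussian predictions.

**Guarantee:** For every $\varepsilon>0$, Thm D.1 provides one finite GNP, with the usual density, data, and source channels, such that
$$\mathcal L_T(\text{GNP})\le\mathcal L_T^*+\varepsilon T^d\quad\text{for all }T\ge1.\tag{3}$$
The expected number of targets is proportional to $T^d$, so (3) bounds the excess loss per target. In contrast, a diagonal-plus-low-rank covariance can need rank of order $T^d$ (Prop D.1).

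**Proof idea:** The bound does not follow from Sec 3, because the posterior may have correlations that never decay. Instead, we tile the domain, predict independently on each tile, and average the means and covariances over shifts of the tiling. Convexity controls the quadratic term of the likelihood. Averaging increases the log-determinant, so we control that term with a second, much finer tiling.

## 5. Conclusion and Future Work

We have extended the representation theorem behind the GNP to all data sets and proved universality of the implemented network, both uniformly and in likelihood. The results assert that suitable networks exist. They give no bound on network size and do not analyse training, and we leave both questions open.

## Appendix A. Notation and Terminology

**Data sets:** Write $D_n\to D$ if the sizes eventually agree and the observations converge after reordering. The *multiplicity* is the largest number of observations that share an input. Write $D+\tau$ for the result of adding $\tau$ to all inputs, and $D|_Q$ for the observations with inputs in $Q$. Throughout, $K\in\{1,2,\dots,\infty\}$, and $c$ is the number of channels of $E_K$. Thus $c=K+1$ for finite $K$, and $c=1$ for $K=\infty$.

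**Function spaces:** Give $C(\mathcal X^2)$ the topology of compact convergence, and let $\mathcal K\subseteq C(\mathcal X^2)$ be the convex cone of symmetric PSD kernels. Let $\mathcal B$ be the space of bounded, uniformly continuous functions on $\mathcal X^2$ with the supremum norm. Translation is a jointly continuous action on $\mathcal B$. A map between spaces of functions on $\mathcal X^2$ is TE if it commutes with all translations of $\mathcal X^2$. For such a function $e$ and $z\in\mathcal X$, put $e_z=e(\cdot+(z,z))$. Then $E_K(D-z)=E_K(D)_z$, and a kernel map is TE exactly when $k(D-z)=k(D)_z$.

**Matrices:** Write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and $\preceq$ for the PSD order.

**Standard results:** We use the following.

1. A continuous map from a closed subset of a metric space into a convex subset of a locally convex space extends continuously to the whole space, with values in that convex set (Dugundji, 1951).
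2. ReLU networks are dense in the continuous functions on a closed cube (Leshno et al., 1993).
3. The vague topology on locally finite counting measures on a Euclidean space is metrisable. A family whose masses are bounded on each compact set is relatively compact (Kallenberg, 2017, Ch 4).
4. The determinant of a positive-definite block matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). Adding a PSD matrix of rank at most $q$ to a symmetric matrix lowers no eigenvalue, and reduces the number of eigenvalues in any interval $(-\infty,t]$ by at most $q$ (Horn and Johnson, 2013, Chs 4 and 7).

**Configurations:** A *configuration* is a possibly infinite multiset $\omega$ of observations such that, for some finite $C$,
$$\sum_{(x,y)\in\omega}(1+|y|)(1+|x|)^{-d-1}\le C.\tag{A.1}$$
Let $\Omega_C$ be the set of these, viewed as counting measures with the vague topology. A *probe* is one channel of $E_K(\omega)$ evaluated at one point with dyadic coordinates. For $K<\infty$, we require that point to lie on the diagonal of $\mathcal X^2$.

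**Lem A.1 (Configurations):**

(i) $\Omega_C$ is compact.

(ii) If no input of $\omega\in\Omega_C$ lies on the boundary of a cube $Q$, then $\omega'\mapsto\omega'|_Q\in\mathcal D$ is continuous at $\omega$.

(iii) Every point value of $E_K$ is continuous on $\Omega_C$. The contribution to it from inputs outside $[-R,R]^d$ tends to zero as $R\to\infty$, uniformly on $\Omega_C$.

(iv) Probes separate configurations of multiplicity at most $K$.

**Proof.** Over a bounded set of inputs, (A.1) bounds both the number of observations and their outputs. The left-hand side of (A.1) is also vaguely lower semi-continuous. These facts give (i) and (ii).

By (A.1), $|y|\le C(1+|x|)^{d+1}$, so
$$\sum_{(x,y)\in\omega}|y|^p(1+|x|)^{-(p+1)(d+1)}\le C^{p+1}\quad\text{for all integers }p\ge0.$$
Since $\psi$ decays faster than any power, the tails in (iii) are uniformly small. Continuity follows from (ii), applied to large cubes with no input of $\omega$ on their boundaries.

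For (iv), the probes determine the convolution of a Gaussian with each of certain tempered measures. A Gaussian has a smooth, nowhere vanishing Fourier transform, so they determine those measures. For $K=\infty$, the measure is $\sum\delta_{(x,x+y\mathbf 1)}$, which determines $\omega$. For $K<\infty$, the measures are $\sum y^p\delta_x$ with $0\le p\le K$. At each input, they give the number of outputs and their first $K$ power sums. Newton's identities then give the outputs. ∎

## Appendix B. Representation of the Kernel Map

In this appendix, $\tilde{\mathcal D}\subseteq\mathcal D$ is nonempty, closed, invariant under translations, and of multiplicity at most $K$. For $K=\infty$, the choice $\tilde{\mathcal D}=\mathcal D$ is allowed. The *exceptional case* is that $K=1$ and the outputs occurring in $\tilde{\mathcal D}$ are unbounded.

### B.1. The Encoder

**Lem B.1 (Embedding):** The map $E_K\colon\tilde{\mathcal D}\to\mathcal B^c$ is a homeomorphism onto its image. Outside the exceptional case, the image is closed.

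**Proof.** The map is continuous, and it is injective by Lem A.1. Suppose that $E_K(D_n)\to e$ uniformly. The first channel of $e$ vanishes at infinity. For large $n$, it is at least $\frac12$ at the centre of every bump of $E_K(D_n)$. Hence all these centres lie in a ball of some radius $R$ about the origin. Each bump contributes at least $\exp(-R^2)$ to the first channel at the origin, so the sizes of the $D_n$ are bounded.

Outside the exceptional case, the outputs are bounded too. For $K=\infty$, this follows from boundedness of the centres. For $2\le K<\infty$, every $y^2$ is at most the supremum of the third channel. For $K=1$, it holds by assumption. Every subsequence therefore has a further subsequence that converges to some $D\in\tilde{\mathcal D}$, and $E_K(D)=e$. By injectivity, $D_n\to D$. This proves both claims.

In the exceptional case, suppose that $e=E_1(D)$ with $D\in\tilde{\mathcal D}$. Along any subsequence on which the inputs converge, the first channel identifies their limits as the inputs of $D$, which are distinct. Evaluating the second channel at the centres gives a linear system for the outputs of $D_n$. Its right-hand side is bounded, and its matrix converges to an invertible Gaussian Gram matrix. The outputs are thus bounded along the subsequence, and $D_n\to D$ follows as before. ∎

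### B.2. The Decoder

**Lem B.2 (Equivariant PSD Extension):** Let $S\subseteq\mathcal B^c$ be nonempty, closed, and invariant under $e\mapsto e_z$ for all $z$. Every continuous $g\colon S\to\mathcal K$ with $g(e_z)=g(e)_z$ extends to a continuous $\bar g\colon\mathcal B^c\to\mathcal K$ with the same property.

**Proof.** By Dugundji's theorem, $g$ has a continuous extension $\kappa\colon\mathcal B^c\to\mathcal K$. For $R\ge0$, put
$$\vartheta(e,R)=\operatorname{dist}(e,S)+\sup_{|t|,|z|\le R}\big|\kappa(e_z)(-z,t-z)-\kappa(e)(0,t)\big|.$$
This function is jointly continuous and nondecreasing in $R$. It is zero for $e\in S$ and positive otherwise.

For $e\notin S$, the equation $R\,\vartheta(e,R)=1$ therefore has a unique solution $R_0(e)>0$. This solution is continuous in $e$, and it tends to infinity as $e$ approaches a point of $S$. Set
$$R(e)=\inf_{z\in\mathcal X}\big(R_0(e_z)+|z|\big)\le R_0(e).$$
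Only $|z|\le R_0(e)$ matters, so the infimum is attained, and $R$ is positive and continuous. Moreover,
$$|R(e_t)-R(e)|\le|t|.\tag{B.1}$$
We also have $R(e^n)\to\infty$ whenever $e^n\notin S$ and $e^n\to e\in S$. Otherwise, along a subsequence, the minimisers $z_n$ would converge to some $z$ and $R_0(e^n_{z_n})$ would stay bounded, although $e^n_{z_n}\to e_z\in S$.

For $e\notin S$, let $\gamma_{e,x}$ be the indicator of the ball with centre $x$ and radius $R(e_x)$, normalised in $L^2(\mathcal X)$. Define
$$\bar g(e)(x,x')=\int\gamma_{e,x}(z)\,\gamma_{e,x'}(z)\,\kappa(e_z)(x-z,x'-z)\,\mathrm dz,$$
and set $\bar g=g$ on $S$. For each $z$, the integrand is a PSD kernel in $(x,x')$, so $\bar g(e)$ is PSD. The identity $\gamma_{e_\tau,x}(z)=\gamma_{e,x+\tau}(z+\tau)$ gives $\bar g(e_\tau)=\bar g(e)_\tau$.

Since $\bar g(e)(x,x')=\bar g(e_x)(0,x'-x)$, it remains to show that $(e,t)\mapsto\bar g(e)(0,t)$ is continuous. Off $S$, this follows from dominated convergence. Along sequences in $S$, it holds by assumption. So let $e^n\notin S$, $e^n\to e\in S$, and $t_n\to t$. By (B.1) and $R(e^n)\to\infty$, the overlaps $w_n=\int\gamma_{e^n,0}\gamma_{e^n,t_n}\le1$ tend to one. Once $|t_n|\le R_0(e^n)$,
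$$\big|\bar g(e^n)(0,t_n)-w_n\kappa(e^n)(0,t_n)\big|\le\vartheta(e^n,R_0(e^n))=1/R_0(e^n)\to0.$$
Hence $\bar g(e^n)(0,t_n)\to g(e)(0,t)$. ∎

The last step recovers an equivariant map from its value at the origin, as in Kumagai and Sannai (2020).

**Thm B.1 (Representation):** Outside the exceptional case, a map $k\colon\tilde{\mathcal D}\to\mathcal K$ is continuous and TE if and only if there is a continuous TE map $\rho\colon\mathcal B^{c+1}\to C(\mathcal X^2)$ such that
$$k(D)=\rho(E_K(D),h)\ \text{ for all }D\in\tilde{\mathcal D},\qquad\rho(e,h)\in\mathcal K\ \text{ for all }e\in\mathcal B^c.$$
In the exceptional case, the representation holds with $\rho$ defined on the translates of the pairs $(E_1(D),h)$.

**Proof.** The "if" direction is immediate. For the converse, apply Lems B.1 and B.2 to $g=k\circ E_K^{-1}$ on $S=E_K(\tilde{\mathcal D})$.

We claim that $\Phi(e,t)=(e,h)(\cdot+(0,t))$ is a homeomorphism from $\mathcal B^c\times\mathcal X$ onto a closed subset of $\mathcal B^{c+1}$. It is continuous. It is injective because $h_0$ has no nonzero period. If $\Phi(e^n,t_n)$ converges, then $h_0(\cdot+t_n)$ converges uniformly to a function of norm $\|h_0\|_\infty>0$. No subsequence of $(t_n)$ can escape to infinity, because the limit would then be zero. By aperiodicity, $(t_n)$ has only one limit point. Thus $(t_n)$ converges, and so does $(e^n)$. This proves the claim.

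Define $F(\Phi(e,t))=\bar g(e)(0,t)$ and extend $F$ continuously to $\mathcal B^{c+1}$. Put
$$\rho(b)(\mathbf z)=F(b(\cdot+\mathbf z)).$$
This map is TE. It is jointly continuous in $(b,\mathbf z)$, hence continuous into $C(\mathcal X^2)$. Finally, $(e,h)(\cdot+(x,x'))=\Phi(e_x,x'-x)$, which gives $\rho(e,h)=\bar g(e)$.

In the exceptional case, omit both extensions and define $F$ on $\Phi(S\times\mathcal X)$ only. ∎

**Prop B.1 (The Exception is Necessary):** In the exceptional case, a continuous decoder on $\mathcal B^3$ need not exist, even if all data sets have size two.

**Proof.** Let $\tilde{\mathcal D}$ consist of the translates of $D_n=\{(0,n),(n^{-2}\mathbf 1,-n)\}$ for $n\ge1$. This collection is closed and has multiplicity one. The constant kernels $k(D_n+\tau)\equiv n$ define a continuous TE kernel map. However, $E_1(D_n)\to(2\psi,0)$ uniformly, while $k(D_n)$ diverges. ∎

Bruinsma et al. (2021) allow any continuous $h_0$ without a nonzero period. Some further condition, such as our decay condition, is needed. For $h_0(t)=\cos t+\cos\sqrt2t$, there are $t_n\to\infty$ with $h_0(\cdot+t_n)\to h_0$ uniformly. Continuity and equivariance of $\rho$ would then force $k(\varnothing)(0,t_n)\to k(\varnothing)(0,0)$.

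## Appendix C. Finite Networks

### C.1. Local Rules and Their Implementation

Let $Z=\delta\mathbb Z^d$ with $\delta\in\{1,\frac12,\frac14,\dots\}$. Write $\mathcal I$ for multilinear interpolation from values on $Z$ or $Z^2$. On $Z^2$,
$$\mathcal I\mathbf K(x,x')=\sum_{i,j\in Z}\beta_i(x)\beta_j(x')K_{ij},$$
where the hat functions $\beta_i\ge0$ sum to one. Interpolation thus preserves positive semi-definiteness and does not increase the supremum norm.

**Def C.1 (Finite GNP):** A *CNN* is a finite composition of multichannel convolutions with finitely supported filters, constant biases, and ReLUs. Let $\mathbf H(D)=(E_K(D)|_{Z^2},\mathbf I)$. A *finite GNP* has kernel map $\tilde k(D)=\mathcal I(\mathbf A\mathbf A^\top)$, where $\mathbf A=\operatorname{CNN}(\mathbf H(D))$ has one channel and vanishes outside a fixed band about the diagonal. When a mean is needed, $\tilde m(D)$ is the interpolated output of a CNN on $Z$ applied to $(E_1(D)(i,i))_{i\in Z}$.

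**Def C.2 (Local Rule):** A *local rule* with values in a normed space is a map
$$\hat g(\omega)=\sum_{l=1}^J\Lambda_l(\xi(\omega))\,g_l.$$
Here $\xi(\omega)\in[-b,b]^p$ consists of $p$ probes, each clipped to $[-b,b]$. The $\Lambda_l\ge0$ are ReLU networks, and the fixed vectors $g_l$ are called *templates*.

**Lem C.1 (Density of Local Rules):** Let $\mathcal C\subseteq\Omega_C$ be compact with multiplicity at most $K$, and let $g$ be a continuous map from $\mathcal C$ to a normed space with $\|g\|\le M$. For every $\zeta>0$, there is a local rule $\hat g$ with templates in $g(\mathcal C)$ such that $\|\hat g-g\|\le\zeta$ on $\mathcal C$ and $\|\hat g\|\le2M$ on all configurations.

**Proof.** The pairs in $\mathcal C^2$ with $\|g(\omega)-g(\omega')\|\ge\zeta/2$ form a compact set, and each is separated by a continuous probe (Lem A.1). Hence there are a finite vector of probes $\xi$ and $\gamma>0$ such that, on $\mathcal C$,
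$$|\xi(\omega)-\xi(\omega')|<2\gamma\implies\|g(\omega)-g(\omega')\|<\zeta/2.$$
Take $b$ so large that clipping has no effect on $\mathcal C$. Choose $\omega_1,\dots,\omega_J\in\mathcal C$ whose images are $\gamma$-dense in $\xi(\mathcal C)$, and put
$$t_l(\xi)=(2\gamma-|\xi-\xi(\omega_l)|)_+,\qquad\bar\Lambda_l=t_l\big/\max\Big(\gamma,\sum_jt_j\Big).$$
These weights are continuous and nonnegative. Their sum is at most one everywhere and equals one on $\xi(\mathcal C)$. Therefore $\sum_l\bar\Lambda_l(\xi(\omega))g(\omega_l)$ is within $\zeta/2$ of $g(\omega)$ on $\mathcal C$. Let $\Lambda_l$ be the positive part of a sufficiently accurate ReLU approximation of $\bar\Lambda_l$ on $[-b,b]^p$. ∎

From now on, $L$ is a positive integer, $Q=[0,L)^d$, and $N=(L/\delta)^d$ is the number of grid points in $Q$. Call a continuous function on $\mathcal X$ or $\mathcal X^2$ *windowed* if it has compact support in the interior of $Q$ or $Q^2$, respectively.

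A local rule has finitely many templates and bounded weights. If its templates are windowed, then $\mathcal I\hat g(\omega)$ is windowed for small $\delta$, and it converges to $\hat g(\omega)$ in supremum norm as $\delta\to0$, uniformly in $\omega$.

**Lem C.2 (Implementation):** Let $\hat\kappa$ be a local rule with windowed templates $\kappa_l\in\mathcal K$. For all small $\delta$ and all $\eta>0$, there is a finite GNP such that, for every $D\in\mathcal D$,
$$\tilde k(D)(x,x')=\frac1N\sum_{z\in Z}\mathcal I\hat\kappa(D-z)(x-z,x'-z)+r_D(x,x'),\tag{C.1}$$
where $r_D$ is PSD and $|r_D|\le\eta$. The diagonals of $\mathbf A$ are the output channels of a CNN on $Z$ that reads finitely many diagonals of $\mathbf H$, and only the main one if $K<\infty$.

For $K=1$ and a local rule $\hat\mu$ with windowed templates on $\mathcal X$, the mean can be taken to be
$$\tilde m(D)(x)=\frac1N\sum_{z\in Z}\mathcal I\hat\mu(D-z)(x-z).\tag{C.2}$$

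**Proof.** Take $\delta$ so small that all probe locations lie in $Z^2$. Then $\xi_z=\xi(D-z)$ consists of clipped entries of $\mathbf H(D)$ at fixed offsets from $(z,z)$. Clipping is a ReLU network. Formula (C.2) applies the weight networks at each site and convolves with the templates, so it has the required form.

For the kernel, let $(\xi_z)_{z\in Z}$ be an arbitrary field with values in $[-b,b]^p$, and put
$$K_{ij}=\frac1N\sum_{z\in Z}\sum_l\Lambda_l(\xi_z)\,\kappa_l(i-z,j-z).$$
The matrix $\mathbf K$ is PSD. Its bandwidth and entries are bounded independently of the field, so its spectrum on $\ell^2(Z)$ lies in a fixed interval $[0,S]$. By approximating $\sqrt{t+\eta/2}$, choose a polynomial $P$ with
$$|P(t)^2-t-\eta/2|\le\eta/4\quad\text{on }[0,S].$$

The matrix $P(\mathbf K)$ is symmetric and banded. For each of its finitely many diagonals $u$, the entry $P(\mathbf K)_{i,i+u}$ is a continuous function $F_u$ of finitely many $\xi_{i+w}$, and $F_u$ does not depend on $i$. Replace each $F_u$ with a ReLU network $\hat F_u$ to obtain $\mathbf A$. Then $\|\mathbf A-P(\mathbf K)\|\le\sum_u\|\hat F_u-F_u\|_\infty$. We can therefore ensure that $\|\mathbf A\mathbf A^\top-P(\mathbf K)^2\|\le\eta/4$ for every field, which gives
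$$\mathbf K\preceq\mathbf A\mathbf A^\top\preceq\mathbf K+\eta\mathbf I.$$
Interpolation yields (C.1). The networks $\hat F_u$ form the asserted CNN on $Z$.

It remains to compute $\mathbf A$ with a CNN on $Z^2$. At site $(i,j)$ and for each $u$, read the source channel at $(i,j-u)$. Its value $s_u$ is one if $j-i=u$ and zero otherwise. Read the arguments of $\hat F_u$ at the appropriate offsets from $(i,j-u)$, clip them, and apply $\hat F_u$ to get $v_u$. If $s_u=1$, then $v_u=A_{ij}$. All $|v_u|$ are bounded by some constant $G$, so
$$A_{ij}=\sum_u\Big[\big(v_u-G(1-s_u)\big)_+-\big(-v_u-G(1-s_u)\big)_+\Big].$$
This is a CNN. ∎

### C.2. Uniform Approximation

Fix a positive integer $n\le K$ and $s,B>0$. Let $\mathcal U$ consist of all data sets with outputs in $[-B,B]$ and at most $n$ observations over each open axis-parallel cube of side $s$.

**Def C.3 (Quasi-Locality):** A kernel map is *quasi-local on $\mathcal U$* if, for every $r>0$,
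$$\sup_{D\in\mathcal U}\ \sup_{|x|,|x'|\le r}\big|k(D)(x,x')-k(D|_{[-R,R]^d})(x,x')\big|\to0\quad\text{as }R\to\infty.$$

**Thm C.1 (Universality of Finite GNPs):** Let $k$ be a continuous TE kernel map on the data sets of multiplicity at most $K$.

(i) For every compact collection $\mathcal C_0$ of such data sets and all $r,\varepsilon>0$, some finite GNP satisfies
$$|\tilde k(D+\tau)(x+\tau,x'+\tau)-k(D)(x,x')|\le\varepsilon$$
for all $D\in\mathcal C_0$, $|x|,|x'|\le r$, and $\tau\in\mathcal X$.

(ii) The map $k$ is a uniform limit of finite GNPs on $\mathcal U\times\{|x-x'|\le r\}$ for every $r$ if and only if it is quasi-local on $\mathcal U$.

(iii) The map $k$ is a uniform limit of finite GNPs on $\mathcal U\times\mathcal X^2$ if and only if it is quasi-local on $\mathcal U$ and $k(D)(x,x')\to0$ as $|x-x'|\to\infty$, uniformly on $\mathcal U$.

**Proof.** We start with an estimate common to all parts. Let $L\ge3$, and let $0\le\chi\le1$ be windowed with $\chi=1$ on $[1,L-1]^d$. Put
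$$w(x,x')=\frac1N\sum_{z\in Z}\chi(x-z)\chi(x'-z)\in[0,1].$$
Counting grid points gives
$$w(x,x')\ge\big(1-(r+3)/L\big)^d\quad\text{if }|x-x'|\le r\le L-3.\tag{C.3}$$
Suppose that $k$ is defined and continuous on a compact $\mathcal C\subseteq\Omega_C$ of multiplicity at most $K$. Apply Lem C.1 with accuracy $\eta$ to $g(\omega)=(\chi\otimes\chi)\,k(\omega)$ in the supremum norm. Take $\delta$ so small that interpolation costs at most $\eta$, and apply Lem C.2. At most $N$ terms of (C.1) are nonzero, so equivariance of $k$ gives
$$|\tilde k(D)(x,x')-w(x,x')k(D)(x,x')|\le3\eta\tag{C.4}$$
whenever $D-z\in\mathcal C$ for all $z\in x-Q$.

*Part (i).* The values to be approximated are bounded. Choose $L$ by (C.3), applied with $2r$, so that multiplying them by $w$ changes them by at most $\varepsilon/2$. Then use (C.4) with $\eta=\varepsilon/6$ and
$$\mathcal C=\{D-z:D\in\mathcal C_0,\ |z|\le r+L\sqrt d\}.$$
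This set is compact in $\mathcal D$ and lies in some $\Omega_C$. The inclusion is continuous, so the two topologies agree on it.

*Sufficiency in (ii) and (iii).* Let $\bar{\mathcal U}$ consist of all configurations that satisfy the constraints defining $\mathcal U$. It is a closed, translation-invariant subset of some $\Omega_C$. By quasi-locality,
$$k(\omega):=\lim_{R\to\infty}k(\omega|_{[-R,R]^d})$$
exists in $\mathcal K$, uniformly in $\omega\in\bar{\mathcal U}$. For each $\omega$, the approximants are continuous at $\omega$ for all but countably many $R$ (Lem A.1). Hence this extension is continuous.

Positive semi-definiteness and equivariance bound $|k|$ on $\mathcal U\times\mathcal X^2$ by $\max_{\bar{\mathcal U}}k(\omega)(0,0)$. Now (C.3) and (C.4), with $\mathcal C=\bar{\mathcal U}$, give (ii). For (iii), first choose $r$ so that $|k|$ is small for $|x-x'|>r$, and use $|(1-w)k|\le|k|$ there.

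*Necessity in (ii) and (iii).* On a bounded set of pairs $(x,x')$, the kernel $\tilde k(D)$ is a continuous function of finitely many values of $E_K(D)$. These values are bounded on $\mathcal U$ and have uniformly small tails (Lem A.1). Thus $\tilde k$ is quasi-local. Since $\mathbf A$ is banded, $\tilde k$ also vanishes for large $|x-x'|$. These properties pass to the respective uniform limits. ∎

**Prop C.1 (Gaussian Process Posteriors):** Let $\kappa$ be a continuous stationary covariance with $|\kappa(t)|=O(|t|^{-d-1})$, and let $\sigma^2>0$. The posterior kernel map of the Gaussian process with covariance $\kappa$ and noise variance $\sigma^2$ satisfies the conditions of Thm C.1(iii).

**Proof.** With $\mathbf G=(\kappa(x_i-x_j))_{ij}$ and $\mathbf k_x=(\kappa(x-x_i))_i$, the map is
$$\kappa(x-x')-\mathbf k_x^\top(\mathbf G+\sigma^2\mathbf I)^{-1}\mathbf k_{x'},$$
which is continuous and TE. Uniformly in $D\in\mathcal U$ and $x$, the sum $\sum_i|\kappa(x-x_i)|$ is at most some $S$, and its part with $|x-x_i|>R$ tends to zero as $R\to\infty$. Hence $\|\mathbf G\|\le S$ and $|\mathbf k_x|\le S$.

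Polynomial approximation of $(t+\sigma^2)^{-1}$ on $[0,S]$ reduces the claim to the terms $\mathbf k_x^\top\mathbf G^p\mathbf k_{x'}$. Each is a sum over paths of $p+2$ steps from $x$ to $x'$ through the inputs. Paths with a step longer than $R$ contribute $o(1)$ uniformly, which gives both quasi-locality and decay. ∎

## Appendix D. The Objective

### D.1. Setup

Let $f$ be a strictly stationary process on $\mathcal X$ with continuous paths and $v=\mathbb E[f(0)^2]<\infty$. Let the context inputs $X^{(c)}$ and target inputs $X^{(t)}$ be stationary point processes with finite intensities and no repeated points. Let $\lambda$ be the intensity of $X^{(t)}$. Assume that $f$, $X^{(c)}$, and $X^{(t)}$ are independent. Each input $x$ has output $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$.

For a bounded region $U$, let $D_U$ be the context observations in $U$, and let $(\mathbf x_U,\mathbf y_U)$ be the targets in $U$. With $V=[0,T)^d$, define
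$$\mathcal L_T(m,k)=-\mathbb E\log\mathcal N\big(\mathbf y_V\mid m(D_V)(\mathbf x_V),\ k(D_V)(\mathbf x_V,\mathbf x_V)+\sigma^2\mathbf I\big).$$
We use the encoder $E_1$. Rescaling the outputs can be absorbed into the first and last layers of the networks, so we take $\sigma=1$.

The posterior of $f$ given $D$ has density proportional to $\exp(-\frac12\sum_{(x,y)\in D}(y-f(x))^2)$ with respect to the prior. This weight lies in $(0,1]$ and is continuous in $D$. Also, $x\mapsto f(x)$ is continuous in $L^2$, because the paths are continuous and the second moment is constant. The posterior mean map $m_f$ and kernel map $k_f$ are therefore continuous. By stationarity, they are TE.

A Gaussian log-density is quadratic. Hence the excess loss of any Gaussian prediction over $(m_f,k_f)$ is the expected KL divergence from the moment-matched Gaussian to that prediction. This is the Gaussian divergence of Bruinsma et al. (2021). In particular, $\mathcal L_T^*=\mathcal L_T(m_f,k_f)$.

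For PSD $\mathbf K$, put
$$\Delta(\mathbf K)=\log\det(\mathbf I+\mathbf K),\qquad\Gamma(\mathbf r,\mathbf K)=\mathbf r^\top(\mathbf I+\mathbf K)^{-1}\mathbf r=\sup_{\mathbf a}\big(2\mathbf a^\top\mathbf r-\mathbf a^\top(\mathbf I+\mathbf K)\mathbf a\big).$$
The function $\Gamma$ is jointly convex and decreasing in $\mathbf K$. The function $\Delta$ is concave, increasing, and subadditive over diagonal blocks. Its gradient $(\mathbf I+\mathbf K)^{-1}$ has norm at most one, so $\Delta$ is $1$-Lipschitz in trace norm.

Let $a(T)=\mathbb E\,\Delta(k_f(D_V)(\mathbf x_V,\mathbf x_V))$, which lies in $[0,\lambda vT^d]$. At the posterior moments, the expectation of $\Gamma$ is the expected number of targets. A prediction with mean $\mathbf m$ and covariance $\mathbf I+\mathbf K$ therefore satisfies
$$2(\mathcal L_T-\mathcal L_T^*)=\big[\mathbb E\,\Gamma(\mathbf y_V-\mathbf m,\mathbf K)-\lambda T^d\big]+\big[\mathbb E\,\Delta(\mathbf K)-a(T)\big].\tag{D.1}$$

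### D.2. One Tile

For $z\in\mathcal X$, let $W_z=V\cap(z+Q)$, with targets $(\mathbf x_z,\mathbf y_z)$. Let $\mathbf m_z$ and $\mathbf K_z$ be $m_f(D_{W_z})$ and $k_f(D_{W_z})$ evaluated at $\mathbf x_z$.

Let $Y_z$ be the sum of the squared target outputs over all of $z+Q$, and let $Y'_z=\mathbb E[Y_z\mid D_{W_z},X^{(t)}]$. Then
$$|\mathbf y_z|^2\le Y_z,\qquad|\mathbf m_z|^2+\operatorname{tr}\mathbf K_z\le Y_z'.\tag{D.2}$$
For fixed $L$, the $Y_z$ are identically distributed and integrable. Hence the $Y_z$ and $Y_z'$ are uniformly integrable over all $T$ and $z$.

**Lem D.1 (Tightness):** For every $p\in(0,1)$, there is a compact subset $\mathcal C_p$ of some $\Omega_C$ such that $\mathbb P(D_V-z\in\mathcal C_p)\ge1-p$ for all $T$ and $z$. Its members have multiplicity at most one and no input on $\partial Q$.

**Proof.** Let $\omega$ consist of all context observations in $\mathcal X$. The left-hand side of (A.1) has finite expectation, so (A.1) holds for some $C$ with probability at least $1-p/2$.

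Almost surely, the inputs are distinct and avoid $\partial Q$. For each $j\ge1$, choose $s_j>0$ so that, with probability at least $1-p2^{-j-1}$, the inputs with $|x|<j$ are at distance at least $s_j$ from each other and from $\partial Q$. These conditions define a closed subset $\mathcal C_p$ of $\Omega_C$, and deleting observations preserves them. Finally, $D_V-z$ is a subset of $\omega-z$, which has the law of $\omega$. ∎

For a local rule $(\hat\mu,\hat\kappa)$, let $\hat{\mathbf m}_z$ and $\hat{\mathbf K}_z$ be $\mathcal I\hat\mu(D_V-z)$ and $\mathcal I\hat\kappa(D_V-z)$ evaluated at $\mathbf x_z-z$.

**Lem D.2 (Approximation on a Tile):** Fix $L$ and $\varepsilon>0$. There is a local rule $(\hat\mu,\hat\kappa)$ with windowed templates, those of $\hat\kappa$ in $\mathcal K$, such that, for all small $\delta$ and all $T$ and $z$,
$$\mathbb E\|\hat{\mathbf K}_z-\mathbf K_z\|_1\le\varepsilon,\qquad\mathbb E\,\Gamma(\mathbf y_z-\hat{\mathbf m}_z,\hat{\mathbf K}_z)\le\lambda\operatorname{vol}(W_z)+\varepsilon.$$

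**Proof.** We first show that, for any $\eta>0$, the rule can be chosen so that
$$\mathbb E\big[|\hat{\mathbf m}_z-\mathbf m_z|^2+\|\hat{\mathbf K}_z-\mathbf K_z\|_1\big]\le\eta\quad\text{for all }T,z.\tag{D.3}$$

*Truncation.* Let $G(\omega)$ be the larger of the suprema of $|m_f(\omega|_Q)|$ on $Q$ and $|k_f(\omega|_Q)|$ on $Q^2$. For $M>0$ and a windowed $0\le\chi\le1$, put
$$g(\omega)=\frac{M}{\max(M,G(\omega))}\Big(\chi\,m_f(\omega|_Q),\ (\chi\otimes\chi)\,k_f(\omega|_Q)\Big).$$
Both components are bounded by $M$. By Lem A.1(ii), $G$ and $g$ are continuous on every $\mathcal C_p$.

Let $(\mathbf m_z^\circ,\mathbf K_z^\circ)$ be $g(D_V-z)$ evaluated at $\mathbf x_z-z$. By equivariance of $(m_f,k_f)$ and (D.2),
$$|\mathbf m_z^\circ-\mathbf m_z|^2+\|\mathbf K_z^\circ-\mathbf K_z\|_1\le|\mathbf m_z|^2+2\operatorname{tr}\mathbf K_z\le2Y_z'.$$
The left-hand side vanishes unless $G(D_V-z)>M$ or a target lies in $z+(Q\cap\{\chi<1\})$. The first event has probability at most $p$ if $M\ge\max_{\mathcal C_p}G$. The second has probability at most $\lambda\operatorname{vol}(Q\cap\{\chi<1\})$. By uniform integrability, we can fix $M$ and $\chi$ so that the left-hand side has expectation at most $\eta/4$ for all $T$ and $z$.

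*Approximation.* Apply Lem C.1 to $g$ on $\mathcal C_{p'}$ with accuracy $\zeta$, and take $\delta$ so small that interpolation costs at most $\zeta$. Let $n_z$ count the targets in $z+Q$. The quantity
$$|\hat{\mathbf m}_z-\mathbf m_z^\circ|^2+\|\hat{\mathbf K}_z-\mathbf K_z^\circ\|_1$$
is always at most $(9M^2+3M)n_z$, because both matrices are PSD. If $D_V-z\in\mathcal C_{p'}$, it is also at most $4\zeta^2n_z+2\zeta n_z^2$. The $n_z$ are identically distributed and integrable. For small $p'$ and $\zeta$, the expectation is therefore at most $\eta/4$ for all $T$ and $z$. Combining the two steps with $|\mathbf a+\mathbf b|^2\le2|\mathbf a|^2+2|\mathbf b|^2$ proves (D.3).

*The quadratic term.* The conditional covariance of $\mathbf y_z$ is $\mathbf I+\mathbf K_z$, so $\mathbb E\,\Gamma(\mathbf y_z-\mathbf m_z,\mathbf K_z)=\lambda\operatorname{vol}(W_z)\le\lambda L^d$. For PSD matrices,
$$\|(\mathbf I+\mathbf K)^{-1}-(\mathbf I+\mathbf K')^{-1}\|\le\min(1,\|\mathbf K-\mathbf K'\|).$$
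Replacing $\mathbf K_z$ with $\hat{\mathbf K}_z$ thus changes the expectation by at most
$$\mathbb E\big[(2Y_z+2Y_z')\min(1,\|\hat{\mathbf K}_z-\mathbf K_z\|_1)\big].$$
By (D.3) and uniform integrability, this tends to zero with $\eta$, uniformly in $T$ and $z$. By Minkowski's inequality, then replacing $\mathbf m_z$ with $\hat{\mathbf m}_z$ raises the square root of the expectation by at most $\sqrt\eta$. A sufficiently small $\eta\le\varepsilon$ gives both claims. ∎

### D.3. Averaging over Tilings

Each of the $N$ offsets $u\in Z\cap Q$ partitions $V$ into the tiles $W_z$ with $z\in u+L\mathbb Z^d$. Let $\mathbf K^u$ be the matrix on the targets in $V$ that is block diagonal with blocks $\mathbf K_z$, and put $\bar{\mathbf K}=\frac1N\sum_u\mathbf K^u$.

**Lem D.3 (Log-Determinant of the Average):** For every $\varepsilon\in(0,1)$, there is an $L$ such that, for all $\delta$ and all $T>0$,
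$$\mathbb E\,\Delta(\bar{\mathbf K})\le a(T)+(1+2\lambda v)\,\varepsilon T^d.$$

**Proof.** Let $\alpha=\inf_{T>0}a(T)/T^d$. Choose $\ell$ with $a(\ell)\le(\alpha+\varepsilon)\ell^d$. Put $T_0=d\ell/\varepsilon$, and take $L\ge d(T_0+1)/\varepsilon$.

For $U\subseteq V$, write $\mathbf K[U]$ for the principal submatrix on the targets in $U$. Posterior variances have expectation at most $v$, so
$$\mathbb E\operatorname{tr}\mathbf K^u[U]\le\lambda v\operatorname{vol}(U).\tag{D.4}$$

Let $U\subseteq V$ be a half-open cube of side $s\le T_0$. Call $u$ *good* if $U$ lies within a single tile. The other offsets make up a fraction of at most $d(s+\delta)/L\le\varepsilon$. For good $u$, the context in that tile includes $D_U$, and the law of total covariance gives
$$\mathbb E\big[\mathbf K^u[U]\mid D_U,X^{(t)}\big]\preceq k_f(D_U)(\mathbf x_U,\mathbf x_U).$$
Remove the other offsets from $\bar{\mathbf K}[U]$, using (D.4) and the Lipschitz property of $\Delta$. Apply the conditional Jensen inequality and monotonicity of $\Delta$ to the rest. By stationarity,
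$$\mathbb E\,\Delta(\bar{\mathbf K}[U])\le a(s)+\varepsilon\lambda vs^d.\tag{D.5}$$

If $T\le T_0$, take $U=V$. Otherwise, split $V$ into $\lfloor T/\ell\rfloor^d$ cubes of side $\ell$ and a remainder of volume at most $d\ell T^{d-1}\le\varepsilon T^d$. Apply Fischer's inequality, with (D.5) on the cubes and with $\Delta\le\operatorname{tr}$ and (D.4) on the remainder:
$$\mathbb E\,\Delta(\bar{\mathbf K})\le(\alpha+\varepsilon+\varepsilon\lambda v)T^d+\varepsilon\lambda vT^d.$$
The claim follows from $\alpha T^d\le a(T)$. ∎

**Thm D.1 (One Network for All Task Sizes):** In the setting of App D.1, for every $\varepsilon>0$ there is a finite GNP $(\tilde m,\tilde k)$ with encoder $E_1$ such that
$$0\le\mathcal L_T(\tilde m,\tilde k)-\mathcal L_T^*\le\varepsilon T^d\quad\text{for all }T\ge1.$$
Its mean and its factor $\mathbf A$ can be computed by $d$-dimensional CNNs.

**Proof.** Let $\varepsilon<1$. Choose $L$ by Lem D.3, then the local rule by Lem D.2, and then a small $\delta$. Apply Lem C.2 with $\eta=\varepsilon$.

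For each offset $u$, concatenate the vectors $\hat{\mathbf m}_z$ into $\hat{\mathbf m}^u$, and assemble the matrices $\hat{\mathbf K}_z$ into a block-diagonal $\hat{\mathbf K}^u$. The interpolated templates are windowed, and $Z$ is the disjoint union of the lattices $u+L\mathbb Z^d$. At the targets in $V$, equations (C.1) and (C.2) therefore read
$$\tilde{\mathbf m}=\frac1N\sum_u\hat{\mathbf m}^u,\qquad\tilde{\mathbf K}=\frac1N\sum_u\hat{\mathbf K}^u+\mathbf R,$$
where $\mathbf R\succeq0$ and $\mathbb E\operatorname{tr}\mathbf R\le\varepsilon\lambda T^d$.

Each tiling has at most $(T/L+2)^d\le3^dT^d$ nonempty tiles. Monotonicity and joint convexity of $\Gamma$, followed by Lem D.2, give
$$\mathbb E\,\Gamma(\mathbf y_V-\tilde{\mathbf m},\tilde{\mathbf K})\le\frac1N\sum_u\mathbb E\,\Gamma(\mathbf y_V-\hat{\mathbf m}^u,\hat{\mathbf K}^u)\le\lambda T^d+3^d\varepsilon T^d.$$
Lem D.2 also gives $\mathbb E\|\tilde{\mathbf K}-\bar{\mathbf K}\|_1\le(3^d+\lambda)\varepsilon T^d$. By Lem D.3,
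$$\mathbb E\,\Delta(\tilde{\mathbf K})\le a(T)+(1+2\lambda v+3^d+\lambda)\,\varepsilon T^d.$$
Insert both bounds into (D.1). The constant multiplying $\varepsilon T^d$ depends only on $d$, $\lambda$, and $v$, so rescaling $\varepsilon$ finishes the proof. ∎

### D.4. Low-Rank Covariances

The ConvCNP (Gordon et al., 2020) predicts a diagonal covariance. The ConvGNP with linear covariance (Markou et al., 2022) adds a matrix of fixed rank. Young (2026) notes that finite rank prevents exact recovery of a Gaussian process posterior. We show that it also costs a constant amount of likelihood per target.

**Prop D.1 (Rank Must Grow with Volume):** Let $f$ be the centred Gaussian process with covariance $\prod_{j=1}^d(1-|t_j|)_+$, let $\sigma=1$, and let both input processes be Poisson with intensity one. There are $c_0,p>0$ such that the following holds for all $T$ and $q$. If a Gaussian prediction always has as its covariance a positive diagonal matrix plus a PSD matrix of rank at most $q$, then
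$$\mathcal L_T-\mathcal L_T^*\ge c_0\big(p\lfloor T/3\rfloor^d-q\big).$$

**Proof.** The covariance is Lipschitz, so the Gaussian process $f$ has a continuous version. Place $\lfloor T/3\rfloor^d$ disjoint cubes of side three in $V$. Call a cube *paired* if it contains no context input and exactly two targets, both in the concentric cube of side $1/(2d)$. This has a fixed probability $p>0$. Let $n$ be the number of paired cubes.

Condition on all inputs and on the context outputs. Each pair is beyond the range of the covariance from all other inputs. The $2n$ paired outputs therefore have a block-diagonal covariance $\mathbf S$, with blocks
$$\begin{pmatrix}2&\gamma\\\gamma&2\end{pmatrix},\qquad\gamma\ge\big(1-\tfrac1{2d}\big)^d\ge\tfrac12.$$
Their predicted covariance is $\tilde{\mathbf S}=\mathbf D+\mathbf P$, with $\mathbf D$ positive diagonal and $\mathbf P\succeq0$ of rank at most $q$.

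If a block of $\mathbf D$ has entries $a$ and $b$, the corresponding block of $\mathbf S^{-1/2}\mathbf D\mathbf S^{-1/2}$ satisfies
$$\frac{\det}{\operatorname{tr}^2}=\frac{(4-\gamma^2)\,ab}{4(a+b)^2}\le\frac{15}{64}.$$
Its eigenvalues thus have ratio at least $\frac53$, so one of them lies outside $(\frac45,\frac54)$. By the rank bound, at least $n-q$ eigenvalues $t_i$ of $\mathbf S^{-1/2}\tilde{\mathbf S}\mathbf S^{-1/2}$ lie outside this interval.

Marginalisation does not increase the KL divergence. The conditional excess loss is therefore at least
$$\frac12\sum_i\big(t_i^{-1}-1+\log t_i\big)\ge c_0(n-q),$$
where $c_0>0$ is half the minimum of $t^{-1}-1+\log t$ over positive $t\notin(\frac45,\frac54)$. Take expectations to conclude. ∎
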